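# Learning Unions of High Dimensional Boxes from Random Crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Beimel and Kushilevitz [8] learns several classes of unions of boxes over the reals using membership queries, which it assembles adaptively from the coordinates of its random examples. We ask how much of this recombination is needed, and show that random recombination of two examples is enough. Our learner asks no queries. It sees independent labeled *trios*: two random examples and their child, which follows the first example up to a random coordinate and the second from there on. Under every distribution, it learns unions of $t$ disjoint boxes in $\mathbb R^n$ in time polynomial in $n$ and $t$, and unions of $O(\log n)$ arbitrary boxes in time polynomial in $n$. The same algorithm learns decision trees and deterministic and probabilistic automata, and it tolerates random label noise. Under a standard cryptographic assumption, the result does not extend to the automata over GF(2) on which [8] relies.

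**Keywords:** Computational learning, PAC learning, Passive learning, Crossover, Boxes, Decision trees, Automata.

## 1 Introduction

Many basic concept classes can be learned under every distribution if the learner may ask membership queries. Examples are deterministic automata [2], decision trees [10], DNF formulae with $O(\log n)$ terms [9], and multiplicity automata [6]. Beimel and Kushilevitz [7, 8] added two geometric classes: unions of disjoint boxes in $\mathbb R^n$, and unions of $O(\log n)$ arbitrary boxes. Under cryptographic assumptions, random examples alone suffice neither for automata [18] nor for unions of $\omega(1)$ boxes [13].

The queries in [8] have a special form. The algorithm never creates a new real number; it only recombines coordinates of its examples. Still, it controls the recombination completely. A query may draw on many examples, and it depends on the answers to earlier queries. It is natural to ask how many examples must be recombined, and whether the learner needs any control over the process.

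In this work we show that two examples suffice and that no control is needed. A *trio* consists of two independent random examples $x,y$ and their child
$$(x_1,\ldots,x_i,y_{i+1},\ldots,y_n),$$
where the cut $i$ is random. All three points are labeled, and different trios are independent. We present an algorithm that learns the following classes from trios, in polynomial time and under an arbitrary unknown distribution: (1) unions of disjoint boxes over the reals; (2) unions, and in fact arbitrary functions, of $O(\log n)$ boxes over the reals; (3) decision trees of any depth; and (4) deterministic and probabilistic automata. More generally, it learns every bounded function that has small real rank across each cut and few breakpoints on each axis.

The known algorithms for automata fill in a table of prefixes against suffixes and do linear algebra on it. Trios give no such table, since typically no long prefix or suffix appears in two of them. We use a trace argument instead. Suppose that the target $f$ is $\pm1$-valued. Let $M_i$ be the matrix, indexed by pairs $x,y$ and suitably normalized, whose entry is the label of the child at cut $i$ times the label of $y$. Let $P$ be the projection on a space of functions that we already know how to compute, including the constants. Then $\operatorname{tr}(PM_0)=1$ and $\operatorname{tr}(PM_n)=\|Pf\|^2$. So, if $f$ is far from the space, the trace drops between two consecutive cuts $i-1$ and $i$.

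Now split each known function according to the $i$-th coordinate. On the resulting larger space there is no drop, because moving the cut does not matter when the parents agree in this coordinate. The new part of the space must therefore make up for the drop. Since the matrices have small rank, a single new function accounts for a noticeable share of it, and we add only this function. Small rank also implies that there are few such steps. The steps may visit the coordinates in any order and return to each of them many times.

Our algorithm keeps two useful properties of the algorithm of [8]: it accesses the coordinates only through comparisons, and it is strongly polynomial. It also tolerates independent label noise. Since a trio can be produced with one membership query, it follows in particular that all the above classes are PAC learnable with a single round of queries, chosen before any label is seen. The price is a polynomial of high degree, which we have not tried to optimize.

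We also show, assuming pseudorandom functions in $\mathrm{NC}^1$, that three natural extensions of the general result are false. Real rank cannot be replaced by rank over GF(2). The single cut cannot be replaced by an independent choice of parent for each coordinate. Finally, for noisy labels, neither parent can be hidden. Under this assumption the trio model lies strictly between the PAC and PAC+MQ models.

Several other models between these two have been studied. Decision trees and DNF formulae are learnable from a random walk on the cube, with respect to the uniform distribution [11]. Automata that are partly or wholly random can be learned passively [15, 12]. Restriction access [14] allows learning decision trees, but it reveals parts of the tree itself. Local queries [3] must stay close to an example. In the distribution-free setting, constant radius does not help for decision trees, and radius $n^{0.99}$ does not help for automata [5]. With unrestricted adaptive queries, one can now learn DNF formulae with nearly $\log^2n$ terms [1], which we do not match. To our knowledge, however, for each of the classes (1)–(4), all earlier polynomial time algorithms that handle every target and every distribution, and see only labeled points, use adaptive queries.

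Some of our ingredients are known. The role of rank across cuts comes from the theory of multiplicity automata [6, 7]. Products of labels of two points with a common suffix were used by Kushilevitz and Mansour [19] under the uniform distribution. Building features on a sample by multiplying earlier features by coordinates appears in [20], and our bound on the number of steps is a potential argument in the style of [16].

## 2 Preliminaries

### 2.1 Learning Models

We use a variant of the PAC model [23] that allows noisy labels, as in [17]. The *target* is a function $f:\mathbb R^n\to[-1,1]$, and $\mathcal D$ is an unknown distribution on $\mathbb R^n$. A *label* of a point $x$ is a random value in $\{-1,1\}$ with expectation $f(x)$, drawn independently each time. If $f$ is boolean, that is, $\pm1$-valued, then the label is just $f(x)$. For $0\le i\le n$ we write
$$x\bowtie_i y=(x_1,\ldots,x_i,y_{i+1},\ldots,y_n).$$

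**Definition 2.1 [Trios]** *The* trio oracle *draws $x$ and $y$ from $\mathcal D$ and a cut $k$ uniformly from $\{0,\ldots,n\}$, all independently. It returns the parents $x,y$ and the child $z=x\bowtie_k y$, with labels $\sigma_x,\sigma_y,\sigma_z$.*

We may assume that $k$ is returned as well. Indeed, given the output, $k$ is uniform among the cuts consistent with $x,y,z$, so the learner can resample it. An ordinary random example is obtained by keeping only $x$ and $\sigma_x$.

The error of a hypothesis $h:\mathbb R^n\to[-1,1]$ is
$$\mathrm{ERROR}(h)=\mathbf E_{x\sim\mathcal D}\,(h(x)-f(x))^2 .$$
For boolean $f$ this bounds $\Pr[\operatorname{sign}h(x)\ne f(x)]$ from above. An algorithm *learns a class from trios* if, for every $f$ in the class, every $\mathcal D$ and all $0<\epsilon,\delta<1/2$, it outputs with probability at least $1-\delta$ an efficiently computable $h$ with $\mathrm{ERROR}(h)\le\epsilon$. The algorithm is given $\epsilon$, $\delta$ and the size parameters of the class. Comparing two coordinates takes one time unit, and all other work is measured in bit operations.

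### 2.2 Matrices

We denote the operator, Frobenius and trace norms by $\|A\|$, $\|A\|_F$ and $\|A\|_1$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\operatorname{Sym}(A)=(A+A^T)/2$. We use the following standard facts.

- $|\operatorname{tr}(AB)|\le\|A\|\,\|B\|_1$ and $\|B\|_1\le\sqrt{\operatorname{rank}B}\,\|B\|_F$.
- $AA^T\preceq cI$ if and only if $A^TA\preceq cI$. In particular, if $X\succ0$ and $\alpha^TX^{-1}\alpha\le1$, then $\alpha\alpha^T\preceq X$.
- Given a rational symmetric matrix $A$, Gaussian elimination decides in polynomial time whether $A\succeq0$, and otherwise finds a rational $\alpha$ with $\alpha^TA\alpha<0$.

### 2.3 Classes of Boxes

A *box* is a product of $n$ intervals, not necessarily closed or bounded. A union of boxes is viewed as the function that is $1$ on the union and $-1$ elsewhere. We use only two properties of such functions.

**Definition 2.2 [Rank and Breakpoints]** *The class $\mathcal F(n,r,\ell)$, for positive integers $n,r,\ell$, consists of the functions $f:\mathbb R^n\to[-1,1]$ such that:*

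1. *For every $0\le i\le n$, every finite submatrix of $(f(x\bowtie_i y))_{x,y}$ has rank at most $r$ over $\mathbb R$.*
2. *Each axis $i$ has a set of at most $\ell$* breakpoints *with the following property. If $x,x'$ differ only in coordinate $i$, and the closed interval between $x_i$ and $x_i'$ contains no breakpoint, then $f(x)=f(x')$.*

**Lemma 2.3** *The class $\mathcal F(n,r,\ell)$ contains:*

1. *unions of $t$ disjoint boxes, for $r=t+1$ and $\ell=2t$;*
2. *boolean functions of $t$ arbitrary boxes, for $r=2^t$ and $\ell=2t$;*
3. *decision trees with tests "$x_i\le\theta$" and leaf values in $[-1,1]$, and averages of such trees, with $t$ leaves in total, for $r=\ell=t$;*
4. *deterministic and probabilistic automata with $r$ states, on words of length $n$ over $\{1,\ldots,\ell\}$. Here $f=2\Pr[\text{accept}]-1$, extended to $\mathbb R^n$ by rounding each coordinate to the nearest letter.*

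**Proof:** The indicator of a box, evaluated at $x\bowtie_i y$, is a function of $x$ times a function of $y$. Hence a linear combination of $r$ such indicators has rank at most $r$. This gives (1) and (3), as $\mathbb R^n$ is itself a box. A function of $t$ indicators is a multilinear polynomial in them, and each of its $2^t$ monomials is the indicator of a box. This gives (2). In (4), $f(x\bowtie_i y)$ is the inner product of the distribution of the state after $x_1,\ldots,x_i$ with a vector that depends only on $y$. The breakpoints are the endpoints of the boxes, the thresholds of the trees, and the midpoints between consecutive letters, respectively. $\square$

## 3 Interval Programs and Crossover Matrices

In this section we define our hypotheses and prove a criterion for a hypothesis to be close to the target. Fix $f\in\mathcal F(n,r,\ell)$ and a list of points $S=(x^1,\ldots,x^m)$, called the *pool*. For a function $g$ let
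$$\bar g=\frac1{\sqrt m}\,\big(g(x^1),\ldots,g(x^m)\big)^T,$$
so that $\|\bar g\|^2$ is the average of $g^2$ over the pool.

A *grid of width $L$* partitions each axis into $L$ intervals, called *cells*. A cell may be a single point or empty. Let $\operatorname{ind}_i(x)\in\{1,\ldots,L\}$ be the index of the cell of axis $i$ that contains $x_i$.

**Definition 3.1 [Interval Programs]** *An* interval program *of length $d$ over a grid computes features $\varphi_1,\ldots,\varphi_d:\mathbb R^n\to\mathbb R$. The first is $\varphi_1\equiv1$. Each further feature is specified by its own axis $i$ and coefficient vector $\alpha$, as*
$$\varphi_{e+1}(x)=\sum_{j\le e}\alpha_{\operatorname{ind}_i(x),\,j}\;\varphi_j(x).$$
*The output is a linear combination $\sum_j\beta_j\varphi_j(x)$, truncated to $[-1,1]$. The program has* precision *$q$ if all its coefficients are multiples of $1/q$ of absolute value at most $q$.*

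Like the interval multiplicity automata of [8], these programs see a coordinate only through the index of its interval. Unlike them, they work over the rationals and may read a coordinate many times.

**Lemma 3.2** *Fix a grid of width $L$, a number $\gamma>0$, and integers $K\ge n$ and $q\ge3K^2L$. Let the pool consist of $m\ge8(q^2+3)/\gamma^2$ independent points from $\mathcal D$. With probability at least $19/20$, every interval program $h$ of length at most $K$ and precision $q$ satisfies $\mathrm{ERROR}(h)\le\|\bar h-\bar f\|^2+\gamma$.*

**Proof:** After padding with zero features, we may assume that the length is $K$. The number of programs is at most $\big(n(2q^2+1)^{KL}\big)^K\le e^{3K^2Lq}\le e^{q^2}$. As $(h-f)^2\in[0,4]$, Hoeffding's inequality shows that each program fails with probability at most $e^{-m\gamma^2/8}\le e^{-q^2-3}$. Finally, $e^{-3}<1/20$. $\square$

We next define the $m\times m$ *crossover matrices* $M_0,\ldots,M_n$ and their differences:
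$$M_i[a,b]=\frac1m\,f(x^a\bowtie_i x^b)\,f(x^b),\qquad E_i=\operatorname{Sym}(M_i-M_{i-1}).$$
The learner does not know these matrices. Notice that
$$M_0=\bar1\,\big(\overline{f^2}\big)^T\qquad\text{and}\qquad M_n=\bar f\,\bar f^T. \tag{1}$$

Fix an axis $i$. Let $\Pi_c$ be the diagonal $0/1$ matrix that selects the pool points with $\operatorname{ind}_i(x^a)=c$. A matrix $R$ is *$i$-diagonal* if $R=\sum_c\Pi_cR\,\Pi_c$. A cell is *bad* if it has more than one point and contains a breakpoint of its axis. Let $\mu_i$ be the fraction of the pool whose $i$-th coordinate lies in a bad cell.

**Lemma 3.3** *For $1\le i\le n$ we have $\operatorname{rank}E_i\le4r$, $\|E_i\|\le2$ and $\|E_i\|_1\le2r$. If $R$ is symmetric and $i$-diagonal, and $\|R\|\le2$, then $|\operatorname{tr}(RE_i)|\le4r\mu_i$.*

**Proof:** Each $M_j$ has rank at most $r$ and Frobenius norm at most $1$. Thus $\|M_j\|\le1$ and $\|M_j\|_1\le\sqrt r\le r$, and the first three bounds follow. For the last one, write
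$$\operatorname{tr}(RE_i)=\sum_c\operatorname{tr}\big(R\,\Pi_c(M_i-M_{i-1})\Pi_c\big).$$
The points $x^a\bowtie_ix^b$ and $x^a\bowtie_{i-1}x^b$ agree outside coordinate $i$, where they equal $x^a_i$ and $x^b_i$. If these two numbers lie in the same cell and the cell is not bad, then $f$ has the same value at both points. Hence only bad cells contribute to the sum. If cell $c$ contains $m_c$ pool points, then $\Pi_cM_j\Pi_c$ has rank at most $r$ and Frobenius norm at most $m_c/m$. So the term of this cell has absolute value at most $2\cdot2r\,m_c/m$. $\square$

Let $\varphi_1,\ldots,\varphi_d$ be features, let $\Phi$ be the matrix with columns $\bar\varphi_1,\ldots,\bar\varphi_d$, and let $P=\Phi\Phi^T$. Keeping the features exactly orthonormal could require very long coefficients. We therefore require only that, for some numbers $\rho$ and $\kappa>0$,
$$P\preceq\rho I\qquad\text{and}\qquad\rho+2\kappa\le2. \tag{2}$$
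Splitting the features along axis $i$ gives the $m\times dL$ matrix
$$W_i=[\,\Pi_1\Phi\ \cdots\ \Pi_L\Phi\,].$$
Thus, if $\varphi_{d+1}$ is specified by $i$ and $\alpha$, then $\bar\varphi_{d+1}=W_i\alpha$. Let $J$ be the $dL\times d$ matrix made of $L$ copies of the identity, so that $W_iJ=\Phi$. Define
$$G_i=W_i^TW_i+\frac\kappa L\,I,\qquad X_i=(\rho+2\kappa)\,G_i^{-1}-JJ^T,\qquad N_i=W_i^TE_iW_i. \tag{3}$$
The learner can compute $X_i$, and will estimate $N_i$. The next lemma says that $X_i$ completes $P$ to an $i$-diagonal matrix while hardly increasing the bound on its norm.

**Lemma 3.4** *Assume (2). Then $\|W_i\|^2\le2$ and $0\prec X_i\preceq(2L/\kappa)I$. The matrix $R_i=P+W_iX_iW_i^T$ is $i$-diagonal, and $0\preceq R_i\preceq(\rho+2\kappa)I$.*

**Proof:** We omit the subscript $i$. The matrix $W^TW$ is block diagonal with blocks $\Phi^T\Pi_c\Phi\preceq\Phi^T\Phi\preceq\rho I$, so $\|W\|^2\le2$. Next,
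$$J^TGJ=\Phi^T\Phi+\kappa I\preceq(\rho+\kappa)I.$$
Hence $G^{1/2}JJ^TG^{1/2}\preceq(\rho+\kappa)I$, that is, $JJ^T\preceq(\rho+\kappa)G^{-1}$. It follows that $X\succeq\kappa G^{-1}\succ0$. Also, $X\preceq2G^{-1}\preceq(2L/\kappa)I$.

Since $WJJ^TW^T=P$, we have
$$R=(\rho+2\kappa)\,WG^{-1}W^T=(\rho+2\kappa)\sum_c\Pi_c\Phi\Big(\Phi^T\Pi_c\Phi+\frac\kappa LI\Big)^{-1}\Phi^T\Pi_c ,$$
which is $i$-diagonal and positive semidefinite. Finally, $W^TW\preceq G$ implies $WG^{-1}W^T\preceq I$. $\square$

We now prove the main lemma. It says that if no axis offers a useful new feature, then the present features already approximate $f$.

**Lemma 3.5** *Let $0<\gamma\le1$ and $\tau>0$, and assume (2) with $\rho\le1+\gamma^2/2$. If $N_i\preceq4\tau X_i^{-1}$ for all $1\le i\le n$, then*
$$\|\bar f-P\bar f\|^2\le16nr\tau+4r\sum_i\mu_i+2\gamma .$$

**Proof:** The symmetric matrix $X_i^{1/2}N_iX_i^{1/2}$ has rank at most $4r$, and all its eigenvalues are at most $4\tau$. Thus $\operatorname{tr}(X_iN_i)\le16r\tau$. By Lemmas 3.3 and 3.4,
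$$\operatorname{tr}(PE_i)=\operatorname{tr}(R_iE_i)-\operatorname{tr}(X_iN_i)\ge-4r\mu_i-16r\tau .$$
As $P$ is symmetric, $\operatorname{tr}(PE_i)=\operatorname{tr}(PM_i)-\operatorname{tr}(PM_{i-1})$. Summing over $i$ and using (1), we get
$$\bar f^TP\bar f\ \ge\ \bar1^TP\,\overline{f^2}-4r\sum_i\mu_i-16nr\tau. \tag{4}$$

Since $\varphi_1\equiv1$, we can write $P=\bar1\bar1^T+Q$ with $0\preceq Q\preceq2I$. As $\bar1$ is a unit vector, $\bar1^TQ\bar1\le\rho-1\le\gamma^2/2$. Hence $\|Q\bar1\|^2\le2\cdot\bar1^TQ\bar1\le\gamma^2$, and
$$\bar1^TP\,\overline{f^2}=\|\bar f\|^2+\bar1^TQ\,\overline{f^2}\ \ge\ \|\bar f\|^2-\gamma. \tag{5}$$

Finally, $P^2\preceq(1+\gamma^2/2)P$ and $\bar f^TP\bar f\le2$. Therefore,
$$\|\bar f-P\bar f\|^2=\|\bar f\|^2-2\bar f^TP\bar f+\bar f^TP^2\bar f\le\|\bar f\|^2-\bar f^TP\bar f+\gamma^2 .$$
The lemma follows from (4), (5) and $\gamma^2\le\gamma$. $\square$

## 4 The Learning Algorithm

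Algorithm LEARN_TRIOS, described in Figure 1, adds features until the condition of Lemma 3.5 holds. Its parameters are
$$\gamma=\frac1{\lceil10/\epsilon\rceil},\qquad\tau=\frac{\gamma}{16nr},\qquad K=\frac{16nr}{\tau}+2,\qquad\kappa=\frac{\gamma^2}{6K},\qquad s=\frac{160\,n\ell r}{\gamma},$$
$$L=2s+1,\qquad q=\frac{6KL}{\kappa},\qquad T=\frac{160(n+1)^2K^3L^2}{\tau^2},\qquad m=40K^2T^2+\frac{8(q^2+3)}{\gamma^2}.$$
The numbers $K,s,L,q,T,m$ are integers, polynomial in $n,r,\ell,1/\epsilon$, and they satisfy the conditions of Lemma 3.2. Also, $\kappa\le\tau/8$. To *round* a vector is to round each entry toward zero to a multiple of $1/q$. For a vector with at most $KL$ entries, the change has norm at most $\kappa/6$.

We first explain how trios are used. Given features $\varphi_1,\ldots,\varphi_d$, let $w_i(x)\in\mathbb R^{dL}$ be the vector whose $(c,j)$ entry is $\varphi_j(x)$ if $\operatorname{ind}_i(x)=c$, and $0$ otherwise. Row $a$ of $W_i$ is then $w_i(x^a)^T/\sqrt m$. For a trio $x,y,z$ with cut $k$, define
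$$Y_i=(n+1)\big(\mathbf 1[k=i]-\mathbf 1[k=i-1]\big)\,\sigma_z\sigma_y\;w_i(x)\,w_i(y)^T,\qquad Z=\sigma_x\big(\varphi_1(x),\ldots,\varphi_d(x)\big)^T. \tag{6}$$

---

**Algorithm LEARN_TRIOS:**

**Input:** The parameters $n,r,\ell,\epsilon$ and a trio oracle.

**Output:** An interval program.

1. Draw $s$ examples. The cells of axis $i$ are their $i$-th coordinates, as single points, and the open intervals into which these points divide $\mathbb R$. Add empty cells to get width $L$.
2. Draw $K$ batches of $T$ trios each, and $m-2KT$ further examples. The pool $S$ consists of these examples and the $2KT$ parents, in random order.
3. Let $\varphi_1\equiv1$. For $d=1,\ldots,K-1$:

   (a) Compute $X_1,\ldots,X_n$ by (3), for the features $\varphi_1,\ldots,\varphi_d$ and $\rho=\rho_d=1+3d\kappa$.

   (b) Let $\hat N_i$ and $\hat\beta$ be the averages of $\operatorname{Sym}(Y_i)$ and $Z$ over batch $d$.

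   (c) If $\hat N_i\preceq3\tau X_i^{-1}$ for all $i$, then round $\hat\beta$ to $\beta$ and halt. Return the program with features $\varphi_1,\ldots,\varphi_d$ and output coefficients $\beta$.

   (d) Otherwise, find $i$ and $\alpha$ with $\alpha^T\hat N_i\alpha>3\tau\,\alpha^TX_i^{-1}\alpha$. Scale $\alpha$ by a power of $2$ so that $\frac14\le\alpha^TX_i^{-1}\alpha\le1$, and round it to $\alpha'$. Let $\varphi_{d+1}$ be the feature specified by $i$ and $\alpha'$.
4. If the loop ends without halting, return the constant $0$.

Figure 1: Learning from trios.

---

Call an iteration of Step 3 *accurate* if
$$\|\hat\beta-\Phi^T\bar f\|\le\tau\qquad\text{and}\qquad\big\|X_i^{1/2}(\hat N_i-N_i)X_i^{1/2}\big\|\le\tau\quad\text{for all }i.$$
The second condition means that $-\tau X_i^{-1}\preceq\hat N_i-N_i\preceq\tau X_i^{-1}$.

**Lemma 4.1** *Algorithm* LEARN_TRIOS *runs in time $\mathrm{poly}(n,r,\ell,1/\epsilon)$. If all its iterations are accurate and $4r\sum_i\mu_i\le\gamma$, then it returns an interval program $h$ of length at most $K$ and precision $q$ with $\|\bar h-\bar f\|^2\le9\gamma$.*

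**Proof:** We first claim that the first $d$ features always satisfy $P\preceq\rho_dI$, whether or not the iterations are accurate. Since $\rho_d+2\kappa\le\rho_K=1+\gamma^2/2$ for $d<K$, this gives (2) in every iteration.

The claim is clear for $d=1$. In Step (3d) let $u=W_i\alpha$ and $u'=W_i\alpha'=\bar\varphi_{d+1}$. We have $\alpha\alpha^T\preceq X_i$, so by Lemma 3.4,
$$P+uu^T\preceq R_i\preceq(\rho_d+2\kappa)I .$$
In particular $\|u\|\le\sqrt2$. Also $\|u'-u\|\le\sqrt2\,\kappa/6$, and hence
$$\|u'-u\|\cdot\|u'+u\|\le\kappa. \tag{7}$$
As $u'u'^T-uu^T=\operatorname{Sym}\big((u'-u)(u'+u)^T\big)$, we get $P+u'u'^T\preceq(\rho_d+3\kappa)I=\rho_{d+1}I$. This proves the claim.

Next, $\|\alpha\|^2\le\|X_i\|\le2L/\kappa\le q$, so the features have precision $q$. By induction, each value of $\varphi_j$ is a multiple of $q^{-j}$ of absolute value at most $(Kq)^j$. The matrices $G_i$ and $\hat N_i$ are therefore rational, with entries of polynomial length (the factors $1/\sqrt m$ occur in pairs). So each iteration can be carried out exactly in polynomial time.

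Now assume that all iterations are accurate. In Step (3d),
$$u^TE_iu=\alpha^TN_i\alpha\ge2\tau\,\alpha^TX_i^{-1}\alpha\ge\tau/2 .$$
By (7) and $\|E_i\|\le2$, it follows that $u'^TE_iu'\ge\tau/2-2\kappa\ge\tau/4$. Suppose that $d_i$ features are added with axis $i$ during the whole run, and let $P_i$ be the sum of their matrices $u'u'^T$. By the claim, $0\preceq P_i\preceq2I$. Thus, by Lemma 3.3,
$$d_i\,\tau/4\le\operatorname{tr}(P_iE_i)\le2\|E_i\|_1\le4r .$$
Altogether at most $16nr/\tau=K-2$ features are added, so the algorithm halts in Step (3c).

At that point $N_i\preceq4\tau X_i^{-1}$ for all $i$, and Lemma 3.5 gives $\|\bar f-P\bar f\|^2\le4\gamma$. Moreover,
$$\|\Phi\beta-P\bar f\|\le\|\Phi\|\cdot\|\beta-\Phi^T\bar f\|\le\sqrt2\,(\tau+\kappa/6)\le\gamma .$$
Hence $\|\Phi\beta-\bar f\|\le3\sqrt\gamma$, and truncation to $[-1,1]$ does not increase this distance. Finally, $\|\beta\|\le\sqrt2+\tau\le q$, so the program has precision $q$. $\square$

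It remains to show that the iterations are accurate. The features may take very large values on rare points, and their norms are controlled only on the pool, not under $\mathcal D$. This is the reason for placing the parents in a much larger pool: the trios then look as if they were drawn from the pool itself.

**Lemma 4.2** *With probability at least $4/5$, the output $h$ of Algorithm* LEARN_TRIOS *satisfies $\mathrm{ERROR}(h)\le\epsilon$.*

**Proof:** Consider the following ideal version of Step 2. First, the pool is drawn as $m$ independent points from $\mathcal D$. Then each trio takes its parents from two independent uniform positions in the pool, with a fresh cut and fresh labels. Conditioned on all $2KT$ positions being distinct, the pool and the trios have exactly the distribution that they have in the algorithm. The positions are distinct except with probability at most $2K^2T^2/m\le1/20$. It is thus enough to show that the ideal version fails with probability at most $3/20$. We consider three events.

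*Bad cells.* Fix an axis $i$, a breakpoint $\theta$ of this axis, and a pool point $x$. Consider the $s+1$ independent and identically distributed numbers consisting of $x_i$ and the $i$-th coordinates drawn in Step 1. Suppose that $x_i\ge\theta$ and that $x_i$ lies in an open cell containing $\theta$. Then $x_i$ is the unique smallest among those of the $s+1$ numbers that are at least $\theta$. By symmetry, this has probability at most $1/(s+1)$. The case $x_i\le\theta$ is the same. Hence $\mathbf E\,\mu_i\le2\ell/s$ and $\mathbf E\,[4r\sum_i\mu_i]\le\gamma/20$. By Markov's inequality, $4r\sum_i\mu_i\le\gamma$ except with probability at most $1/20$.

*Accuracy.* Condition on the grid, the pool and the batches before batch $d$, and suppose that iteration $d$ is reached. The features are now fixed. The trios in batch $d$ are independent, and their parents are independent and uniform over the pool. Given the three points, $\sigma_z\sigma_y$ has expectation $f(z)f(y)$. So, by (6),
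$$\mathbf E\,Y_i=W_i^T(M_i-M_{i-1})W_i,\qquad\mathbf E\,\hat N_i=N_i,\qquad\mathbf E\,\hat\beta=\Phi^T\bar f .$$
The square of the scalar factor in $Y_i$ depends only on $k$ and has expectation $2(n+1)$. Furthermore,
$$\mathbf E\,\big[w_i(x)^TX_iw_i(x)\big]=\operatorname{tr}(W_iX_iW_i^T)\le2KL,$$
because $W_iX_iW_i^T\preceq R_i\preceq2I$ and $W_i$ has at most $KL$ columns. Since $k,x,y$ are independent,
$$\mathbf E\,\big\|X_i^{1/2}Y_iX_i^{1/2}\big\|_F^2\le8(n+1)K^2L^2 .$$
The same bound holds for $\mathbf E\|Z\|^2=\operatorname{tr}(\Phi^T\Phi)\le2K$. Symmetrization does not increase the Frobenius norm, which in turn bounds the operator norm. By Chebyshev's inequality, each of the $n+1$ conditions for accuracy fails with probability at most
$$\frac{8(n+1)K^2L^2}{T\tau^2}=\frac1{20(n+1)K}.$$
Thus all iterations are accurate except with probability at most $1/20$.

*Generalization.* The pool is independent of the grid. So the conclusion of Lemma 3.2 holds except with probability at most $1/20$.

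When all three events occur, Lemma 4.1 gives $\mathrm{ERROR}(h)\le9\gamma+\gamma\le\epsilon$. $\square$

**Theorem 4.3** *The class $\mathcal F(n,r,\ell)$ is learnable from trios, under every distribution, in time $\mathrm{poly}(n,r,\ell,\frac1\epsilon,\log\frac1\delta)$. In particular, this holds for:*

1. *unions of $t$ disjoint boxes in $\mathbb R^n$, in time $\mathrm{poly}(n,t,\frac1\epsilon,\log\frac1\delta)$;*
2. *unions, and all other boolean functions, of $t$ boxes in $\mathbb R^n$, in time $\mathrm{poly}(n,2^t,\frac1\epsilon,\log\frac1\delta)$;*
3. *decision trees over $\mathbb R^n$, and averages of such trees, with $t$ leaves in total, in time $\mathrm{poly}(n,t,\frac1\epsilon,\log\frac1\delta)$;*
4. *deterministic and probabilistic automata with $r$ states and $\ell$ letters, on words of length $n$, in time $\mathrm{poly}(n,r,\ell,\frac1\epsilon,\log\frac1\delta)$.*

**Proof:** Run Algorithm LEARN_TRIOS $O(\log\frac1\delta)$ times independently, with error parameter $\epsilon/2$. By Lemma 4.2, with probability at least $1-\delta/2$ some run has error at most $\epsilon/2$. For a labeled example, $\mathbf E\,(h(x)-\sigma_x)^2$ equals $\mathrm{ERROR}(h)$ plus a term that does not depend on $h$. By Hoeffding's inequality, $O(\epsilon^{-2}\log\frac1\delta)$ fresh examples estimate this expectation to within $\epsilon/4$ for all the runs, with probability at least $1-\delta/2$. Return the hypothesis with the smallest estimate. The running time follows from Lemma 4.1, and the special cases from Lemma 2.3. $\square$

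**Remark 4.4** The coordinates are used only to form the cells, to compute the indices $\operatorname{ind}_i$, and to resample the cuts. All three need only comparisons. The algorithm is therefore strongly polynomial.

**Remark 4.5** Suppose that $f$ is boolean and each label is flipped independently with probability $\nu\le\nu_0<1/2$, where $\nu_0$ is known. The labels are then those of $(1-2\nu)f$, which belongs to the same class $\mathcal F(n,r,\ell)$. Learning this function with error $(1-2\nu_0)^2\epsilon$ gives a hypothesis whose sign differs from $f$ with probability at most $\epsilon$. Thus Theorem 4.3 holds under random classification noise, with an additional polynomial dependence on $1/(1-2\nu_0)$.

## 5 The Limits of Learning from Trios

In this section we assume that there is a pseudorandom family of functions $F_k:\{0,1\}^N\to\{0,1\}$, secure against polynomial size oracle circuits, in which every $F_k$ has a circuit of fan-in $2$ and depth $O(\log N)$. Such a family exists under the decisional Diffie–Hellman assumption [21].

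By Barrington's theorem [4], each $F_k$ has a branching program of width $5$ and polynomial length $p=p(N)$. Following [22], we give each instruction its own copy of the input. This yields a layered deterministic automaton $A_k$ of width $5$ on $\{0,1\}^{Np}$ such that $A_k(\omega^p)=F_k(\omega)$, where $\omega^p$ is $\omega$ repeated $p$ times.

**Theorem 5.1** *Under this assumption, no polynomial time algorithm learns, under every distribution:*

1. *multiplicity automata over* GF(2) *from trios;*
2. *deterministic automata from trios in which each coordinate of the child comes from an independently and uniformly chosen parent; or*
3. *the class $\mathcal F(n,15,1)$ from trios in which the parent $x$ is always hidden. The same holds for the parent $y$.*

**Proof:** In each part we choose independent random keys $k_0,k_1,\ldots$. A random example encodes a uniform string $\omega\in\{0,1\}^N$, and its target value determines $F_{k_0}(\omega)$. We show that the learner's data and a test example can be simulated, indistinguishably even given $k_0$, using only an oracle for $F_{k_0}$. A learner with small constant $\epsilon$ and $\delta$ would then predict $F_{k_0}$ at a fresh random point with probability at least $3/4$, contradicting pseudorandomness. Subscripts $x$ and $y$ indicate the parent to which a string belongs.

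(1) We use $0/1$ labels. An input has four consecutive blocks $(u,v,w,v')$, with $u,w\in\{0,1\}^{Np}$ and $v,v'\in\{0,1\}^N$. Let
$$f(u,v,w,v')=A_{k_0}(w)+\sum_{j=1}^NA_{k_j}(u)\,(v_j+v'_j)\pmod2 .$$
This is a sum of $2N+1$ functions with polynomial size deterministic automata, so it has a polynomial size multiplicity automaton over GF(2). An example is $(\eta^p,v,\omega^p,v)$ for uniform $\eta,v,\omega\in\{0,1\}^N$, and its label is $F_{k_0}(\omega)$.

Consider a child $(u,v,w,v')$, and let $\Delta=v+v'$. If $\Delta=0$, its label is $A_{k_0}(w)$. This is the label of the parent that supplied $w$, unless the cut is strictly inside the third block. For such a cut $\Delta=v_x+v_y$, which is zero with probability only $2^{-N}$. If $\Delta\ne0$, the cut comes after the first block, and the label is
$$A_{k_0}(w)+\sum_j\Delta_jF_{k_j}(\eta_x).$$
So $k_1,\ldots,k_N$ are used only through oracles, and we may replace these by random functions. Except with negligible probability, the strings $\eta_x$ of different trios are distinct. The labels of the children with $\Delta\ne0$ are then independent uniform bits. The simulation uses random bits for these children and a parent's label for the others.

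(2) An example is obtained from $\omega^p$ by replacing each bit with a block of $N$ copies of it. The automaton rejects if some block is not constant, and otherwise runs $A_{k_0}$ on the values of the blocks. Two parents are distinct except with probability $2^{-N}$. If they are distinct, they differ on a whole block, and the child is constant on this block with probability $2^{1-N}$. So the simulation may label every child as rejected.

(3) We view $F_k$ and $A_k$ as $\pm1$-valued. An input has four consecutive blocks $(u,w,b,w')$, where $b$ is a single sign. Let
$$f(u,w,b,w')=\tfrac13\Big(A_{k_0}(w')+A_{k_1}(u)\,b\,\big(A_{k_0}(w)-A_{k_0}(w')\big)\Big).$$
Then $|f|\le1$. A cut splits at most one block, so each of the three products in the expansion of $f$ has rank at most $5$. Extending $f$ by rounding, we get a function in $\mathcal F(n,15,1)$. An example is $(\eta^p,\omega^p,F_{k_1}(\eta),\omega^p)$ for uniform $\eta,\omega$, and its target value is $F_{k_0}(\omega)/3$. For a child $z=(u,w,b,w')$ there are three cases.

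- If all of $w$ comes from $y$, then $w=w'$ and $f(z)=F_{k_0}(\omega_y)/3$.
- If $b$ comes from $x$, then $A_{k_1}(u)\,b=1$ and $f(z)=F_{k_0}(\omega_x)/3$.
- Otherwise, $u$ comes from $x$, while $b$ and $w'$ come from $y$. In this case $A_{k_1}(u)=F_{k_1}(\eta_x)$.

Again $k_1$ is used only through an oracle, which we replace by a random function. Except with negligible probability, all the strings $\eta$ are distinct. In the third case, since $x$ is hidden, the value of the random function at $\eta_x$ is a uniform sign that appears nowhere else in the data. Averaging over it, the label of $z$ has expectation $F_{k_0}(\omega_y)/3$. A $\pm1$ label is determined in distribution by its expectation, so all labels can be simulated with an oracle for $F_{k_0}$. For the case in which $y$ is hidden, reverse the order of the coordinates. $\square$

**Remark 5.2** Multiplicity automata over GF(2) are learnable with membership queries [6]. By part (1), trios are therefore strictly weaker than membership queries. By part (2) and Theorem 4.3, they are strictly stronger than random examples. Part (3) uses noisy labels; we do not know whether one parent can be hidden when the target is boolean.
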